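\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Counting Ties: A Short Proof of the\\ Phase Transition for Multi-Agent Majority Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchy of voting agents can strengthen a weak signal or erase it. Liu, Kong, and Pei showed that, for majority trees with lossy messages and shared failures, the outcome depends only on whether a per-layer gain $\alpha_\rho$ exceeds one. We give a short, self-contained proof of their full theorem, including the critical case. When votes are counted one at a time, the sign of the tally changes only if a vote makes or breaks a tie, and tie-making votes have mean zero. A majority gate therefore multiplies the input bias by the expected number of ties. This multiplier visibly decreases with the bias, and one limit of consecutive ratios then settles both phases. No derivative of a binomial tail and no concavity argument is needed. We also derive explicit finite-depth bounds from the same formula and recover the budget criterion $s>\beta$.
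\end{abstract}

\section{Introduction}
\label{sec:intro}

When a multi-agent system has more members than one aggregator can read, their votes must be combined in stages. Each stage corrects some errors by taking a majority and introduces others through imperfect messages. Agents that fail together leave less to correct. The main theorem of \citet[Section~4.2]{liu2026} decides this contest for deep trees: the root retains an advantage over guessing exactly when a gain $\alpha_\rho$ is larger than one.

For independent votes, the threshold is familiar from noisy computation and broadcasting \citep{vonneumann1956,mossel1998,evans2003,makur2020}. The usual analysis computes the derivative of the majority map, deduces concavity, and studies how a concave curve meets the diagonal. We show that these steps can be bypassed.

\paragraph{The gain is a count of ties.}
Our proof rests on the identity
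\[
\text{bias of the majority}
\;=\;
\text{bias of one vote}\times\text{expected number of ties during the count}.
\]
Written out as a polynomial, this is a classical formula going back to \citet{condorcet1785}. We prove it by a symmetry argument with no binomial manipulation. Since stronger voters tie less often, the factor by which a layer multiplies the bias decreases as the bias grows.

\paragraph{One limit for both phases.}
The biases at successive depths form a monotone sequence. We take its limit first, and read off the phase from the ratio of consecutive terms. This gives collapse, the existence of a positive fixed point, and global convergence together. The value $\alpha_\rho=1$ needs no separate treatment.

\paragraph{Organization.}
Section~\ref{sec:framework} recalls the model, and Section~\ref{sec:core} contains the entire proof of the main theorem. Section~\ref{sec:design} states consequences for depth and budget, which are proved in the appendices. Section~\ref{sec:discussion} compares the argument with earlier ones.

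\section{Framework and Parameters}
\label{sec:framework}

We work in the binary model of \citet{liu2026}. Its parameters are an odd fan-in $b=2k+1\ge3$, a channel reliability $\gamma\in(0,1]$, and a shared-failure correlation $\rho\in[0,1)$.

\paragraph{Votes and majority.}
Record a vote as $+1$ if it is correct and $-1$ otherwise, and call its mean the \emph{bias}. For independent votes $X_1,\dots,X_b$ of bias $v\in[-1,1]$, define the running tally and the majority map by
\[
S_0=0,\qquad S_n=X_1+\dots+X_n,\qquad f_b(v)=\E[\sgn S_b],
\]
with the convention $\sgn0=0$. The map $f_b$ is nondecreasing: take $X_i=\sgn(v-U_i)$ with the $U_i$ independent and uniform on $[-1,1]$, so that raising $v$ can only raise each vote.

\paragraph{Communication and shared failures.}
Crossing an edge turns bias $u$ into bias $\gamma u$. The $b$ votes received by a node are copies of a single vote with probability $\rho$, and are independent otherwise. The bias $\mu_t$ at height $t$ above the leaves thus obeys
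\begin{equation}
\mu_{t+1}=T(\mu_t),\qquad T(u)=\rho\gamma u+(1-\rho)f_b(\gamma u).
\label{eq:recursion}
\end{equation}
Since $f_b(0)=0$ and $f_b\le1$, the map $T$ is a nondecreasing map of $[0,1]$ into itself. The per-layer gain is defined as
\[
\alpha_\rho=T'(0)=\gamma\big(\rho+(1-\rho)f_b'(0)\big).
\]

\section{Core Argument: Tie Counts and the Phase Transition}
\label{sec:core}

We first compute the effect of one gate and then iterate it.

\subsection{Majority maps as tie counts}

A \emph{tie} is a time $n$ with $S_n=0$; this includes $n=0$. Put $a_j=\binom{2j}{j}4^{-j}$.

\begin{lemma}[Tie-count formula]
\label{lem:ties}
For every $v\in[-1,1]$,
\begin{equation}
f_b(v)\;=\;v\sum_{n=0}^{b-1}\Pr(S_n=0)\;=\;v\sum_{j=0}^{k}a_j(1-v^2)^j.
\label{eq:ties}
\end{equation}
\end{lemma}

\begin{proof}
The vote $X_n$ changes the sign of the tally only if it breaks a tie or makes one, and in either case the change is $X_n$:
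\[
\sgn S_n-\sgn S_{n-1}=X_n\ind{S_{n-1}=0}+X_n\ind{S_n=0}.
\]
The first term on the right has mean $v\Pr(S_{n-1}=0)$ by independence. The second has mean $\frac1n\E[S_n\ind{S_n=0}]=0$ by the symmetry among $X_1,\dots,X_n$. Summing over $n=1,\dots,b$ gives the first equality. For the second, a tie requires $n=2j$ with $j$ votes on each side, which has probability $\binom{2j}{j}\big(\frac{1+v}{2}\big)^j\big(\frac{1-v}{2}\big)^j$.
\end{proof}

\subsection{Deep trees: both phases from one limit}

\begin{theorem}[Amplification or collapse; \citealp{liu2026}]
\label{thm:main}
Let $b\ge3$ be odd, $\rho\in[0,1)$, and $\gamma\in(0,1]$, and let $(\mu_t)$ follow \eqref{eq:recursion}.
\begin{enumerate}
\item (Collapse.) When $\alpha_\rho\le1$, we have $\mu_t\to0$ for all $\mu_0\in[0,1]$.
\item (Amplification.) When $\alpha_\rho>1$, the map $T$ has exactly one fixed point $\mu^\star$ in $(0,1]$, and $\mu_t\to\mu^\star$ for all $\mu_0\in(0,1]$. This fixed point equals $1$ if and only if $\gamma=1$.
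\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ties},
\begin{equation}
T(u)=u\,r(u),\qquad r(u):=\gamma+\gamma(1-\rho)\sum_{j=1}^{k}a_j(1-\gamma^2u^2)^j.
\label{eq:r}
\end{equation}
The polynomial $r$ is positive and strictly decreasing on $[0,1]$, and $r(0)=\alpha_\rho$.

A sequence started at $0$ stays there, so let $\mu_0>0$. Then every $\mu_t$ is positive. Because $T$ preserves order, the sequence is monotone and has a limit $\ell\in[0,1]$. Hence
\[
\frac{\mu_{t+1}}{\mu_t}=r(\mu_t)\longrightarrow r(\ell).
\]
\begin{itemize}
\item If $\ell=0$, the sequence is nonincreasing, so $\alpha_\rho=r(\ell)\le1$.
\item If $\ell>0$, the ratios tend to $1$, so $\alpha_\rho>r(\ell)=1$.
\end{itemize}
Thus $\ell>0$ exactly when $\alpha_\rho>1$. In that case $\ell$ is the only solution of $r(u)=1$ in $(0,1]$, that is, the only positive fixed point of $T$, whatever $\mu_0$ was.

Finally, $\mu^\star=1$ means $T(1)=1$. This holds if $\gamma=1$, since $f_b(1)=1$. It fails if $\gamma<1$, since votes of bias $\gamma$ are then all wrong with positive probability.
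\end{proof}

\paragraph{What the proof says about saturation.}
The multiplier $r$ is largest for uninformed voters, who tie most often. If even they produce too few ties to repay the channel loss, the signal dies. Otherwise the bias settles at the level where the ties exactly repay it. For $b=3$ we have $r(u)=\alpha_\rho-\frac12(1-\rho)\gamma^3u^2$, so this level satisfies $(\mu^\star)^2=2(\alpha_\rho-1)/\big((1-\rho)\gamma^3\big)$.

\section{Consequences for Depth and Budget}
\label{sec:design}

The proof of Theorem~\ref{thm:main} is complete. \citet[Sections~4.3--4.5]{liu2026} go on to study growth, saturation, and budget, partly by further use of concavity. This section shows that those conclusions do not need it either.

\subsection{Growth and saturation: explicit constants}

\begin{proposition}[Finite-depth bounds]
\label{prop:depth}
The gain satisfies $\alpha_\rho=\gamma\big(\rho+(1-\rho)\,b\,a_k\big)<\sqrt b$, and
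\begin{equation}
(1-ku^2)\,\alpha_\rho u\le T(u)\le\alpha_\rho u\qquad(0\le u\le1).
\label{eq:band}
\end{equation}
If $\alpha_\rho>1$ and $\mu_0\in(0,1]$, the following also hold.
\begin{enumerate}
\item (Growth.) For every depth $L$, with $z=\mu_0\alpha_\rho^L$,
\[
z\Big(1-\frac{kz^2}{\alpha_\rho^2-1}\Big)\le\mu_L\le z.
\]
\item (Saturation.) With $c=\frac12(1-\rho)\gamma^3(\mu^\star)^2$ and $\varepsilon\in(0,1)$,
\[
\mu_L\ge(1-\varepsilon)\mu^\star
\qquad\text{whenever}\qquad
L\ge\frac{\log(1/\mu_0)+\log(1/\varepsilon)}{\log(1+c)}.
\]
\end{enumerate}
\end{proposition}

\paragraph{Proof sketch.}
Bernoulli's inequality, applied to each term of \eqref{eq:r}, gives \eqref{eq:band} and then the growth bound. Below the fixed point, the term $j=1$ alone makes $\mu^\star/\mu_t-1$ shrink by a factor $1+c$ at every layer. Appendix~\ref{app:depth} has the full proof.

\subsection{Budgeted synergy: comparing $s$ with $\beta$}

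Let $\alpha_\rho>1$ and define the organization exponent $s=\log_b\alpha_\rho$. Proposition~\ref{prop:depth} shows that $s<\frac12$, and that a tree with $N=b^L$ leaves has bias close to $\mu_0N^s$ while this quantity is small.

Suppose an agent with compute $x>0$ has bias $Ax^\beta$, and each leaf incurs a communication cost $c_0$, where $A,\beta,c_0>0$. For a total budget $B>0$, \citet{liu2026} compare the single-agent bias $AB^\beta$ with the growth surrogate
\[
G(x)=Ax^\beta N^s,\qquad N=\frac{B}{x+c_0}.
\]
Here $N$ is treated as a real number, and we call $x$ \emph{feasible} if $N\ge1$.

\begin{proposition}[Budget threshold; \citealp{liu2026}]
\label{prop:budget}
If $s\le\beta$, every feasible $x$ has $G(x)<AB^\beta$. If $s>\beta$, then $G$ is largest at $x^\star=\beta c_0/(s-\beta)$, where
\[
G(x^\star)=A\kappa\,c_0^{\beta-s}B^s,\qquad \kappa=\beta^\beta(s-\beta)^{s-\beta}s^{-s}.
\]
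In this case some feasible $x$ has $G(x)>AB^\beta$ if and only if $B>c_0\kappa^{-1/(s-\beta)}$.
\end{proposition}

\paragraph{Proof sketch.}
If $\theta$ is the fraction of the budget spent on compute, then $G(x)/(AB^\beta)=\theta^\beta N^{s-\beta}$. This is below one when $s\le\beta$, and otherwise the weighted AM--GM inequality gives its maximum. Appendix~\ref{app:budget} has the full proof.

\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{Relationship to earlier proofs.}
Theorem~\ref{thm:main} is due to \citet{liu2026}. For $\rho=0$, the recursion and its threshold appear in \citet{vonneumann1956} when $b=3$, and in \citet{mossel1998}, \citet{evans2003}, and \citet{makur2020} for larger fan-in. More recently, \citet{mccaul2026} has used the linear gain of majority hierarchies, and the same shared-vote mixture, to study feedback stability.

The proof in Appendices~A--C of \citet{liu2026} has two parts, and we shorten each.
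\begin{itemize}
\item \textbf{The shape of $T$.} They differentiate a binomial tail term by term, telescope the result, infer strict concavity, and deduce that $T(u)/u$ is nonincreasing. The Margulis--Russo formula or the beta integral would give the derivative more quickly, but one must still pass from the derivative to the ratio. Lemma~\ref{lem:ties} computes the ratio itself, as a sum of terms whose monotonicity is evident.
\item \textbf{The dynamics.} For collapse, they use a supporting line and a strict-concavity contradiction. For amplification, they use the intermediate value theorem, a uniqueness argument, and separate treatments of starting points above and below $\mu^\star$. The limit of $\mu_{t+1}/\mu_t$ replaces all of these.
\end{itemize}

\paragraph{What is borrowed.}
The ratio $T(u)/u$ and the convergence of monotone orbits are standard tools, and both occur in the original proof. The coupling by uniform variables and the symmetry $\E[X_n\mid S_n]=S_n/n$ are textbook facts. The polynomial expansion in \eqref{eq:ties} is the one obtained in jury theory by adding two voters at a time \citep{condorcet1785,todhunter1865}. The same polynomials are iterated by \citet{cheon2020} to approximate the sign function. Our one-vote telescoping is modeled on the discrete Tanaka formula, by which the mean distance of a fair walk from zero equals its expected number of earlier ties; see \citet[Section~2.2]{zyczkowski2011} for an account in the context of voting. Our contribution is the short route from these ingredients to the full phase transition. We do not know of an earlier proof of it by counting ties.

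\paragraph{Scope and extensions.}
Like the original, Theorem~\ref{thm:main} concerns the recursion \eqref{eq:recursion}, which assumes the same mixture of shared and independent votes at every gate. Proposition~\ref{prop:budget} concerns the surrogate $G$, which ignores saturation and the rounding of depth. Odd fan-in, on the other hand, is inessential. If a final tie is broken by a fair coin, the output bias is still $\E[\sgn S_b]$, so Section~\ref{sec:core} applies unchanged to every $b\ge3$ with $k=\lfloor(b-1)/2\rfloor$.

\section{Conclusion}

A majority gate multiplies bias by its expected number of ties, and ties become rarer as the bias grows. Together with the monotonicity of majority, these two facts prove the amplification--collapse transition for all admissible fan-ins, correlations, and channel reliabilities.

\appendix

\section*{Guide to the Remaining Proofs}

Lemma~\ref{lem:ties} and Theorem~\ref{thm:main} were proved in full in Section~\ref{sec:core} and use nothing below. Appendix~\ref{app:depth} proves Proposition~\ref{prop:depth}, and Appendix~\ref{app:budget} proves Proposition~\ref{prop:budget}.

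\section{Finite-Depth Proofs}
\label{app:depth}

\paragraph{The gain.}
For $j\ge1$ we have $2j\,a_j=(2j-1)a_{j-1}$, so $a_j=(2j+1)a_j-(2j-1)a_{j-1}$. Lemma~\ref{lem:ties} then gives
\[
f_b'(0)=\sum_{j=0}^ka_j=b\,a_k\ge1,
\]
which proves the formula for $\alpha_\rho$ and shows $\alpha_\rho\le b\,a_k$. The same recurrence gives $b\,a_k^2=\prod_{j=1}^k\big(1-\frac1{4j^2}\big)<1$, so $b\,a_k<\sqrt b$.

\paragraph{Growth.}
By \eqref{eq:r}, $r(u)/\alpha_\rho$ is a weighted average of the numbers $(1-\gamma^2u^2)^j$ for $0\le j\le k$. Each lies in $[1-ku^2,1]$ by Bernoulli's inequality, which proves \eqref{eq:band}. In particular $\mu_t\le\mu_0\alpha_\rho^t$. Put $q_t=r(\mu_t)/\alpha_\rho\in(0,1]$. For $\alpha_\rho>1$,
\[
1\ge\frac{\mu_L}{z}=\prod_{t<L}q_t\ge1-\sum_{t<L}(1-q_t)\ge1-k\sum_{t<L}\mu_0^2\alpha_\rho^{2t}\ge1-\frac{kz^2}{\alpha_\rho^2-1}.
\]

\paragraph{Saturation.}
If $\mu_0\ge\mu^\star$, then $\mu_L\ge\mu^\star$ for all $L$, because $T$ preserves order. Otherwise $y_t=\mu_t/\mu^\star$ is a nondecreasing sequence in $(0,1]$. Every term of \eqref{eq:r} is nonincreasing in $u$, so keeping only $j=1$, where $a_1=\frac12$, gives
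\[
r(\mu_t)-1=r(\mu_t)-r(\mu^\star)\ge c(1-y_t^2)\ge c(1-y_{t+1}).
\]
Put $w_t=1/y_t-1$. Since $y_{t+1}=y_t\,r(\mu_t)$, dividing the last inequality by $y_{t+1}$ gives $w_t-w_{t+1}\ge c\,w_{t+1}$. Hence
\[
1-y_L\le w_L\le(1+c)^{-L}w_0\le(1+c)^{-L}/\mu_0,
\]
which is at most $\varepsilon$ at the stated depths. \hfill$\square$

\section{Budget Threshold Proof}
\label{app:budget}

Let $\theta=x/(x+c_0)\in(0,1)$. Then $x=\theta B/N$ and $N=(1-\theta)B/c_0$, so
\begin{equation}
\frac{G(x)}{AB^\beta}=\theta^\beta N^{s-\beta}=\theta^\beta(1-\theta)^{s-\beta}\Big(\frac{B}{c_0}\Big)^{s-\beta}.
\label{eq:budget}
\end{equation}
If $s\le\beta$ and $N\ge1$, the middle expression is less than one. If $s>\beta$, put $p=\beta/s$. The weighted AM--GM inequality gives
\[
\Big(\frac{\theta}{p}\Big)^{p}\Big(\frac{1-\theta}{1-p}\Big)^{1-p}\le\theta+(1-\theta)=1,
\]
with equality exactly when $\theta=p$, that is, when $x=x^\star$. Raising this to the power $s$ shows that the maximum of \eqref{eq:budget} is $\kappa(B/c_0)^{s-\beta}$. The maximum exceeds one exactly when $B>c_0\kappa^{-1/(s-\beta)}$. In that case $\theta^\beta N^{s-\beta}>1$ forces $N>1$, so $x^\star$ is feasible. \hfill$\square$

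\end{document}
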